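\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\wt}{\widetilde}
\newcommand{\ov}{\overline}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Newton Convergence for\\ Gradient Leakage in Softmax Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A gradient leakage attack searches for an input whose gradient matches an observed one. The main theorem of Li, Song, Wang and Yang says that, for softmax regression, Newton's method solves this problem to accuracy $\epsilon$ in $O(\log(\|A_0-A^*\|_F/\epsilon))$ iterations. Their proof expands the Hessian into more than eighty terms and bounds the norm and the Lipschitz constant of each. We give a proof of under two pages that neither expands the Hessian nor uses its Lipschitz constant. Softmax is bounded on a complex neighborhood of $\R^n$, and Cauchy's estimate turns this into all the second-order information that Newton's method needs. The proof allows a regularization weight independent of the dimensions. In the parameter range of the original estimates, it also removes the assumptions of a nearby starting point and bounded iterates.

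As in the original argument, $A^*$ is the minimizer of the regularized loss. The printed statement leaves out the regularizer, and we show that it is false in that form. For the unregularized loss we prove, for almost all data, local convergence at the same rate to an exact minimizer.
\end{abstract}

\section{Introduction}

Transformers are often trained on data that their owners will not share. In federated training the owners send gradients instead. Zhu, Liu and Han \cite{zlh19} showed experimentally that an adversary can often reconstruct the data by fitting a dummy input to these gradients. Li, Song, Wang and Yang \cite{lswy23} analyze this attack in the following model of one row of attention, taken from \cite{dls23}.

\begin{definition}[Softmax regression and the attack objectives]\label{def:model}
Fix a weight $x\in\R^d$, a target $b_f\in\R^n$, an observed gradient $b_g\in\R^d$ and a number $\tau>0$. Write $\sigma(z):=\exp(z)/\sum_{j}e^{z_j}$. For $A\in\R^{n\times d}$, set
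\begin{align*}
g(A):=\nabla_x\,\tfrac12\|\sigma(Ax)-b_f\|_2^2,\qquad
L_g(A):=\tfrac12\|g(A)-b_g\|_2^2,\qquad
L(A):=L_g(A)+\tau\|A\|_F^2 .
\end{align*}
\end{definition}

Their main theorem is a convergence guarantee for Newton's method on this problem. We make two contributions.
\begin{itemize}
\item {\bf A short proof.} We bound $g$ on a complex disc of radius $1/R$, where $\|x\|_2\le R$. Cauchy's estimate then controls the Hessian, and one identity shows that each Newton step contracts. This gives Theorem~\ref{thm:main}, which covers every $R>1$ and every $\tau$ admitted in \cite{lswy23}. The whole argument is in Appendices~\ref{app:core}--\ref{app:newton}.
\item {\bf The role of the regularizer.} A minimizer of $L_g$ is never isolated, so no algorithm can be guaranteed to return a prescribed one (Proposition~\ref{prop:false}). For almost all data, a Newton-type method still converges locally to some exact minimizer (Theorem~\ref{thm:unreg}). The short proof uses neither result.
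\end{itemize}

\section{Related Work}

Three lines of work bear on this paper: gradient leakage, Newton's method, and derivative bounds for softmax.

\paragraph{Gradient Leakage.}
Gradient matching was introduced in \cite{zlh19}. \cite{dsxy23} studies the recovery of an input from attention weights and outputs by Newton's method, and \cite{lswy23} carries that program over to gradients. The latter is the closest earlier work, and we know of no other proof of its main theorem. Its results on Laplace noise as a defense are separate, and we do not treat them.

\paragraph{Convergence of Newton's Method.}
\cite{lsz23,dls23,dsxy23,lswy23} share one scheme. They compute the Hessian, prove that it is Lipschitz and, after regularization, positive definite, and then apply a local convergence lemma. We work directly with the classical averaged-Hessian identity behind such lemmas; see \cite{or70}. For the unregularized loss we use the pseudoinverse iteration of Ben-Israel \cite{bi65}, and include its standard analysis.

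\paragraph{Derivative Bounds for Softmax.}
\cite[Appendix D]{lsv18} bounds the derivatives of the logistic loss by Cauchy's estimate. \cite{sao26} relates the complex zeros of the softmax denominator to the Taylor radius of the cross-entropy loss. Our lower bound on that denominator is Petrovitch's reverse triangle inequality; see \cite{dra05}. \cite{nai25} bounds the real softmax Jacobian through its row and column sums, and we do the same at complex points. Our contribution is to combine these tools so that they replace the Hessian computation.

\section{Background}

This section recalls the theorem that we reprove and explains how it must be read.

Theorem 5.5 of \cite{lswy23}, restated there as Theorem Q.1, assumes that $A_0$ is sufficiently near the minimizer $A^*$ and that the iterates have norm at most some $R>1$. It concludes that, for $\epsilon,\delta\in(0,0.1)$, a Newton-type algorithm comes within $\epsilon$ of $A^*$ in $O(\log(\|A_0-A^*\|_F/\epsilon))$ iterations, except with probability $\delta$.

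The printed statement calls $A^*$ the minimizer of $L_g$. Its proof, however, needs a positive definite Hessian at $A^*$. This is supplied only for $L$, with
\begin{align}\label{eq:their_tau}
\tau>n^2\sqrt d\,R^5/2
\end{align}
\cite[Definition 5.3 and Lemma 5.4]{lswy23}. The parallel theorem of \cite{dsxy23} does include the regularizer in the definition of the minimizer. Moreover, Proposition~\ref{prop:false} shows that the statement is false without it. We therefore take $A^*$ to minimize $L$.

\section{Preliminary}

Section~\ref{sub:notations} fixes notation. Section~\ref{sub:problem} gives the hypotheses and the algorithm.

\subsection{Notations}\label{sub:notations}

The Euclidean, Frobenius and spectral norms, over $\R$ or $\CC$, are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|$. The transpose $M^\top$ never includes complex conjugation, and $M^\dagger$ is the Moore--Penrose inverse. The all-ones vector is ${\bf 1}_n$. When taking derivatives we identify $\R^{n\times d}$ with $\R^{nd}$, and we write $Dg$ for the Jacobian of $g$.

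The Jacobian of softmax is $J(z):=\diag(\sigma(z))-\sigma(z)\sigma(z)^\top$. It is symmetric. Each of its columns sums to zero, because the entries of $\sigma(z)$ sum to one. By the chain rule,
\begin{align}\label{eq:g}
g(A)=A^\top p(Ax),\qquad\text{where}\qquad p(z):=J(z)(\sigma(z)-b_f).
\end{align}

\subsection{Problem Definitions}\label{sub:problem}

We keep the normalization under which the estimates of \cite[Appendices D--F]{lswy23} are derived.

\begin{assumption}\label{ass:norm}
We have $R>1$, $\|x\|_2\le R$, $\|b_f\|_2\le1$ and $\|b_g\|_2\le1$.
\end{assumption}

Those estimates also assume $R\ge4$ and a lower bound on the softmax denominator. Neither is part of Assumption~\ref{ass:norm}. Larger $b_f$ and $b_g$ are treated in Remark~\ref{rem:scale}.

The loss $L$ is smooth and tends to infinity with $\|A\|_F$, so it has a minimizer $A^*$. Since $g(0)=0$, the inequality $L(A^*)\le L(0)$ gives
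\begin{align}\label{eq:min}
\|g(A^*)-b_g\|_2^2+2\tau\|A^*\|_F^2\le1 .
\end{align}

\begin{definition}[Newton update]\label{def:newton}
Let $A_{t+1}:=A_t-\wt H_t^{-1}\nabla L(A_t)$. The update is \emph{exact} if $\wt H_t=\nabla^2L(A_t)$. It is \emph{approximate} if $\wt H_t$ is symmetric and $0.99\,\nabla^2L(A_t)\preceq\wt H_t\preceq1.01\,\nabla^2L(A_t)$.
\end{definition}

These are the two updates of \cite[Appendix Q]{lswy23}.

\section{Match the Gradient by Newton's Method}

Sections~\ref{sub:bounded} and~\ref{sub:pd} state two properties of the Hessian. Section~\ref{sub:main} states the main theorem, and Section~\ref{sub:unreg} turns to the unregularized loss.

\subsection{Hessian is Bounded}\label{sub:bounded}

On the ball of radius $R$, the Hessian of $L_g$ has a bound independent of $n$ and $d$.

\begin{lemma}\label{lem:bounded}
Under Assumption~\ref{ass:norm}, if $R\ge4$ and $\|A\|_F\le R$, then $\|\nabla^2L_g(A)\|\le4.8R^4$.
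\end{lemma}

\subsection{Hessian is Positive Definite at the Minimizer}\label{sub:pd}

At a minimizer, Eq.~\eqref{eq:min} gives a much better lower bound, valid for every $R>1$.

\begin{lemma}\label{lem:pd}
Under Assumption~\ref{ass:norm}, if $\tau\ge2R^2$ and $A^*$ minimizes $L$, then $\nabla^2L(A^*)\succeq(2\tau-4R)I\succ0$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:hessian}.

\subsection{Main Result}\label{sub:main}

Lemma~\ref{lem:pd} yields the first case of the next theorem, and Lemma~\ref{lem:bounded} yields the second.

\begin{theorem}[Main result]\label{thm:main}
Let Assumption~\ref{ass:norm} hold and let $A^*$ minimize $L$. Suppose that one of the following holds.
\begin{itemize}
\item {\bf Case 1.} $\tau\ge2R^2$, and $A_0$ is sufficiently close to $A^*$.
\item {\bf Case 2.} $R\ge4$, $\tau\ge8R^4$, and $\|A_0\|_F\le R$.
\end{itemize}
Then the exact Newton iterates are well defined, and $\|A_t-A^*\|_F\le0.9^t\,\|A_0-A^*\|_F$ for all $t\ge0$. In particular, for every $\epsilon>0$,
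\begin{align*}
\|A_T-A^*\|_F\le\epsilon\qquad\text{whenever}\qquad T\ge10\ln(\|A_0-A^*\|_F/\epsilon).
\end{align*}
In Case 2, the same holds for approximate updates, and every iterate satisfies $\|A_t\|_F\le R$.
\end{theorem}

The proof is in Appendix~\ref{app:newton}. The theorem of \cite{lswy23} follows, for three reasons.
\begin{itemize}
\item {\bf Regularization.} For $n\ge2$, Eq.~\eqref{eq:their_tau} gives $\tau>2R^5$. This implies $\tau\ge2R^2$ for every $R>1$, and $\tau\ge8R^4$ for $R\ge4$. For $n=1$ we have $g\equiv0$, and one exact step reaches $A^*=0$ for any $\tau>0$.
\item {\bf Initialization.} Case 1 is the original local statement. Whenever the original estimates apply, that is, for $R\ge4$, Case 2 admits every starting point in the ball. It also proves the bound on the iterates that was previously assumed.
\item {\bf Failure probability.} The exact update is deterministic. If random approximate Hessians are used, each valid with probability $1-\delta/T$, then Case 2 and a union bound give success probability at least $1-\delta$.
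\end{itemize}

\subsection{Removing the Regularizer}\label{sub:unreg}

The next two results do not use Assumption~\ref{ass:norm}. The first explains why the main theorem must be about $L$.

\begin{proposition}\label{prop:false}
We have $g(A+{\bf 1}_nv^\top)=g(A)$ for all $A\in\R^{n\times d}$ and $v\in\R^d$. Consequently, if $L_g$ attains its minimum, then no algorithm with input $(x,b_f,b_g,A_0,\epsilon,\delta)$ has the following guarantee: for every minimizer $A^*$ of $L_g$, every $A_0$ sufficiently close to $A^*$ and all $\epsilon,\delta\in(0,0.1)$, the output is within $\epsilon$ of $A^*$ with probability at least $1-\delta$.
\end{proposition}

One can still ask for convergence to some nearby minimizer.

\begin{theorem}\label{thm:unreg}
Let $n\ge2$ and $x\ne0$. For Lebesgue-almost every $A^*\in\R^{n\times d}$, the following holds with $b_g=g(A^*)$. If $r_0:=\|A_0-A^*\|_F$ is sufficiently small, then the iterates
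\begin{align*}
A_{t+1}:=A_t-Dg(A_0)^\dagger(g(A_t)-b_g)
\end{align*}
converge to a matrix $A_\infty$ with $L_g(A_\infty)=0$, and $\|A_t-A_\infty\|_F\le3\cdot2^{-t}r_0$ for all $t\ge0$.
\end{theorem}

Both results are proved in Appendix~\ref{app:unreg}.

\section{Conclusion}

The Newton guarantee for gradient matching in softmax regression follows from one bound on softmax at complex arguments. The guarantee concerns optimization and does not imply reconstruction of the private matrix. By Eq.~\eqref{eq:min}, the regularized minimizer has norm at most $(2\tau)^{-1/2}$ whatever that matrix was. Without regularization, a single gradient in this model does not determine it.

\appendix
\section*{Appendix}

{\bf Roadmap.} Appendix~\ref{app:core} bounds $p$ at complex points. Appendix~\ref{app:hessian} deduces the two Hessian lemmas, and Appendix~\ref{app:newton} completes the proof of the main theorem. Appendix~\ref{app:unreg}, which is independent of these, treats the unregularized loss.

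\section{Core Tool: Softmax at Complex Points}\label{app:core}

The formulas for $\sigma$, $J$ and $p$ define holomorphic functions on the open set where $\sum_je^{z_j}\ne0$.

\begin{lemma}\label{lem:core}
Let $\|b_f\|_2\le1$, and let $z\in\CC^n$ satisfy $\|\operatorname{Im}z\|_2\le1$. Then:
\begin{itemize}
\item {\bf Part 1.} $\sum_je^{z_j}\ne0$ and $\|\sigma(z)\|_1\le4/3$.
\item {\bf Part 2.} $\|p(z)\|_2\le16/9$.
\end{itemize}
\end{lemma}

\begin{proof}
{\bf Proof of Part 1.}
Any two entries of $w:=\operatorname{Im}z$ differ by at most $\sqrt2$. So all of them lie within $1/\sqrt2$ of the midpoint $m$ of their range. Hence
\begin{align*}
\Big|\sum_je^{z_j}\Big|\ge\operatorname{Re}\sum_je^{z_j-\mathrm{i}m}=\sum_j|e^{z_j}|\cos(w_j-m)\ge\frac34\sum_j|e^{z_j}|,
\end{align*}
where the last step uses $\cos u\ge1-u^2/2$.

{\bf Proof of Part 2.}
Write $s:=\sigma(z)$ and $J:=J(z)$. The moduli of the off-diagonal entries in column $j$ of $J$ add up to
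\begin{align*}
|s_j|\,(\|s\|_1-|s_j|)\le\|s\|_1^2/4\le4/9 .
\end{align*}
The column sums to zero, so its diagonal entry also has modulus at most $4/9$. Each column therefore has $\ell_1$ norm at most $8/9$ and $\ell_2$ norm at most $4\sqrt2/9<2/3$. Since $J^\top=J$, the standard inequality $\|J\|^2\le\|J\|_{1\to1}\|J\|_{\infty\to\infty}$ gives $\|J\|\le8/9$. Thus
\begin{align*}
\|p(z)\|_2\le\|Js\|_2+\|Jb_f\|_2\le\tfrac23\|s\|_1+\tfrac89\le\tfrac{16}9,
\end{align*}
where the second step expands $Js$ in the columns of $J$, and the last step is Part 1.
\end{proof}

\section{Bounds for Hessian}\label{app:hessian}

We need the following consequence of $F''(0)=\frac1{\pi\mathrm{i}}\oint_{|\zeta|=1/R}F(\zeta)\zeta^{-3}\,\mathrm{d}\zeta$.

\begin{fact}[Cauchy's estimate]\label{fac:cauchy}
If a $\CC^k$-valued function $F$ is holomorphic near the disc $|\zeta|\le1/R$ and $\|F\|_2\le M$ on the disc, then $\|F''(0)\|_2\le2R^2M$.
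\end{fact}

Fix real matrices $A$ and $E$ with $\|E\|_F=1$. For complex $\zeta$, put
\begin{align*}
G(\zeta):=(A+\zeta E)^\top p\big((A+\zeta E)x\big),\qquad
h(\zeta):=\tfrac12(G(\zeta)-b_g)^\top(G(\zeta)-b_g).
\end{align*}
For real $\zeta$, Eq.~\eqref{eq:g} gives $h(\zeta)=L_g(A+\zeta E)$. So $h''(0)=\langle E,\nabla^2L_g(A)E\rangle$.

If $|\zeta|\le1/R$, the imaginary part of $(A+\zeta E)x$ has norm at most $|\zeta|\,\|x\|_2\le1$. By Lemma~\ref{lem:core}, $G$ and $h$ are holomorphic near this disc, and on the disc
\begin{align}\label{eq:K}
\|G(\zeta)\|_2\le K:=\tfrac{16}9\big(\|A\|_F+1/R\big).
\end{align}

\begin{proof}[Proof of Lemma~\ref{lem:bounded}]
Since $R\ge4$ and $\|A\|_F\le R$, we have $K+1\le\frac{17}9R+\frac14R=\frac{77}{36}R$. On the disc, $|h|\le\frac12(K+1)^2$. Fact~\ref{fac:cauchy} gives
\begin{align*}
|h''(0)|\le R^2(K+1)^2\le(77/36)^2R^4\le4.8R^4 .
\end{align*}
The Hessian is symmetric and $E$ is an arbitrary unit direction, so this bounds its spectral norm.
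\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pd}]
Take $A=A^*$ and set $y:=R\|A^*\|_F$. From Eq.~\eqref{eq:min} and $\tau\ge2R^2$,
\begin{align*}
\|G(0)-b_g\|_2\le\sqrt{1-4y^2}\le1-2y^2 .
\end{align*}
From Fact~\ref{fac:cauchy} and Eq.~\eqref{eq:K}, $\|G''(0)\|_2\le2R^2K=\frac{32}9R(1+y)$. Since $G$ is real on the real axis,
\begin{align*}
h''(0)=\|G'(0)\|_2^2+\langle G(0)-b_g,G''(0)\rangle\ge-\tfrac{32}9R\,(1-2y^2)(1+y)\ge-4R,
\end{align*}
where the last step uses $(1-2y^2)(1+y)\le1+y-2y^2\le9/8$. The regularizer adds $2\tau I$ to the Hessian, and $2\tau\ge4R^2>4R$.
\end{proof}

\section{Newton Method: Proof of the Main Result}\label{app:newton}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In both cases there are a number $l>0$, a symmetric matrix $H\succeq lI$ and a closed ball $\mathcal B$ containing $A^*$ and $A_0$ such that
\begin{align}\label{eq:flat}
\|\nabla^2L(A)-H\|\le0.3\,l\qquad\text{for all }A\in\mathcal B .
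\end{align}
\begin{itemize}
\item In Case 1, take $H=\nabla^2L(A^*)$ and $l=2\tau-4R$, by Lemma~\ref{lem:pd}. By continuity, Eq.~\eqref{eq:flat} holds on some ball $\mathcal B$ centered at $A^*$. ``Sufficiently close'' means $A_0\in\mathcal B$.
\item In Case 2, take $H=2\tau I$, $l=2\tau\ge16R^4$ and $\mathcal B=\{A:\|A\|_F\le R\}$. Lemma~\ref{lem:bounded} gives Eq.~\eqref{eq:flat}, and Eq.~\eqref{eq:min} gives $\|A^*\|_F\le1/(4R^2)\le1/64$.
\end{itemize}

Suppose $A_t\in\mathcal B$, and let $\ov H_t:=\int_0^1\nabla^2L(A^*+u(A_t-A^*))\,\mathrm{d}u$. Since $\mathcal B$ is convex, $\|\ov H_t-H\|\le0.3\,l$. For the exact update we therefore have
\begin{align*}
\wt H_t\succeq0.7\,lI\qquad\text{and}\qquad\|\wt H_t-\ov H_t\|\le0.6\,l .
\end{align*}
For an approximate update in Case 2, both $\wt H_t$ and $\ov H_t$ lie between $0.693\,lI$ and $1.313\,lI$, so $\|\wt H_t-\ov H_t\|\le0.62\,l$.

Because $\nabla L(A^*)=0$, we have $\nabla L(A_t)=\ov H_t(A_t-A^*)$. Hence
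\begin{align*}
\|A_{t+1}-A^*\|_F=\|\wt H_t^{-1}(\wt H_t-\ov H_t)(A_t-A^*)\|_F\le0.9\,\|A_t-A^*\|_F,
\end{align*}
where the last step holds because $0.6/0.7$ and $0.62/0.693$ are both below $0.9$.

It remains to check that $A_{t+1}\in\mathcal B$. In Case 1 this is immediate, as $\mathcal B$ is centered at $A^*$. In Case 2,
\begin{align*}
\|A_{t+1}\|_F\le\|A^*\|_F+0.9\,(R+\|A^*\|_F)\le0.9R+1.9/64\le R .
\end{align*}
Induction on $t$ gives the rate, and $0.9\le e^{-1/10}$ gives the number of iterations.
\end{proof}

\begin{remark}\label{rem:scale}
Suppose only that $\|b_f\|_2,\|b_g\|_2\le B$ for some $B\ge1$. The proof of Lemma~\ref{lem:core} then gives $\|p(z)\|_2\le16B/9$. So Eq.~\eqref{eq:min} and Appendices~\ref{app:hessian} and~\ref{app:newton} apply to $g/B$, $b_g/B$ and $\tau/B^2$. This divides $L$ by $B^2$ and leaves the Newton iterates unchanged. Theorem~\ref{thm:main} thus holds for arbitrary $b_f$ and $b_g$, with both thresholds on $\tau$ multiplied by $B^2$.
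\end{remark}

\section{The Unregularized Loss}\label{app:unreg}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
Adding a multiple of ${\bf 1}_n$ to $z$ changes neither $\sigma(z)$ nor $p(z)$. Also ${\bf 1}_n^\top p(z)=0$, since the columns of $J(z)$ sum to zero. By Eq.~\eqref{eq:g},
\begin{align*}
g(A+{\bf 1}_nv^\top)=(A^\top+v{\bf 1}_n^\top)\,p(Ax)=g(A).
\end{align*}
Suppose an algorithm has the stated guarantee, and let $A^*$ minimize $L_g$. Choose $v\ne0$ so small that $A':=A^*+{\bf 1}_nv^\top$ is an admissible starting point for $A^*$. Then $A'$ is also a minimizer, and it is an admissible starting point for itself. Run the algorithm from $A_0=A'$ with $\epsilon<\min\{0.1,\|A'-A^*\|_F/2\}$. Its output lies in each of two disjoint balls with probability at least $0.9$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unreg}]
{\bf The Jacobian is surjective almost everywhere.}
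We have $p=\nabla\phi$ for $\phi(z):=\frac12\|\sigma(z)-b_f\|_2^2$. The function $\phi$ is not constant, because the image of $\sigma$ contains a segment and $\|\cdot-b_f\|_2^2$ is strictly convex. Put $\psi(z):=\langle z,p(z)\rangle$. Then $\psi(0)=0$ and $\psi(uz)=u\frac{\mathrm{d}}{\mathrm{d}u}\phi(uz)$, so $\psi$ is not constant either. The zero set of a nonzero real-analytic function on $\R^n$ has measure zero, so $\psi\ne0$ and $\nabla\psi\ne0$ almost everywhere. The linear map $A\mapsto Ax$ is onto, so both conditions hold at $z=Ax$ for almost every $A$.

Fix such an $A$, and note that $p(z)\ne0$. For $v\perp x$, Eq.~\eqref{eq:g} gives
\begin{align*}
g(A+p(z)v^\top)=g(A)+\|p(z)\|_2^2\,v,
\end{align*}
so the range of $Dg(A)$ contains $x^\perp$. The function $\langle x,g(A)\rangle=\psi(Ax)$ has gradient $\nabla\psi(z)x^\top\ne0$, so the range is not contained in $x^\perp$. Hence $Dg(A)$ is surjective.

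{\bf The iteration converges.}
Let $Dg(A^*)$ be surjective. By continuity there is a closed ball $\mathcal B$ centered at $A^*$ on which $Dg$ is surjective and
\begin{align*}
\|Dg(A)^\dagger(Dg(A')-Dg(A))\|\le1/2\qquad\text{for all }A,A'\in\mathcal B .
\end{align*}
Assume that its radius is at least $4r_0$. The map $P:=Dg(A_0)^\dagger$ is injective, and $\Pi:=P\,Dg(A_0)$ is the orthogonal projection onto its range. Integrating along a segment gives
\begin{align*}
\|P(g(A)-g(A'))-\Pi(A-A')\|_F\le\tfrac12\|A-A'\|_F\qquad\text{for all }A,A'\in\mathcal B .
\end{align*}
For the pair $(A_0,A^*)$, this yields $\|A_1-A_0\|_F\le\frac32r_0$. For the pair $(A_t,A_{t-1})$, whose difference is fixed by $\Pi$, it yields $\|A_{t+1}-A_t\|_F\le\frac12\|A_t-A_{t-1}\|_F$. By induction, $\|A_{t+1}-A_t\|_F\le\frac32\cdot2^{-t}r_0$, and every iterate is within $4r_0$ of $A^*$ and so lies in $\mathcal B$. The iterates therefore have a limit $A_\infty$ with $\|A_t-A_\infty\|_F\le3\cdot2^{-t}r_0$. Passing to the limit in the update gives $P(g(A_\infty)-b_g)=0$. Since $P$ is injective, $g(A_\infty)=b_g$.
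\end{proof}

\end{document}
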